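\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Simplifying the Convergence Analysis of\\ Low-rank Zeroth-order SGD with Frozen Gradients}
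\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank zeroth-order SGD (LOZO) fine-tunes language models from function values alone, reusing one random factor of its perturbation for a period of several steps. However, this reuse couples the search directions to the iterates, and the convergence proof of Chen, Zhang, Cao, Yuan and Wen passes through a subspace reformulation, Gaussian smoothing and a drift recursion. This paper gives a short proof that needs none of the three. We compare each period with one minibatch step whose gradients are frozen at the start of the period, and control the difference by the triangle inequality. When the layers share a rank, the result implies the original theorem, including its explicit constants, and reduces the dimension factor in the noise term to the number of parameters. The same proof covers unequal ranks. There an additional term appears, and a quadratic example shows that it cannot be omitted.
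\end{abstract}

\section{Introduction}

Zeroth-order (ZO) algorithms replace gradients with differences of function values, so a language model can be fine-tuned by forward passes only \citep{malladi}. The LOZO algorithm of \citet{chen} perturbs each weight matrix $X_\ell\in\mathbb{R}^{m_\ell\times n_\ell}$ along a random direction $U_\ell V_\ell^T$ of rank at most $r_\ell$. It redraws $U_\ell$ at every step and $V_\ell$ once per period of $\nu$ steps. Their main result \citep[Theorem 4.4]{chen} concerns $L$-smooth losses with gradient variance at most $\sigma^2$ and initial gap $\Delta_0$. It states that after $T=K\nu$ suitably tuned steps,
\begin{equation}\label{eq:source}
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(\bX^{k\nu})\|^2
\le O\Bigg(\sqrt{\frac{\Delta_0L\tilde d\sigma^2}{T}}+\frac{\Delta_0Ld\nu}{T}\Bigg),
\qquad d=\sum_\ell m_\ell n_\ell,\quad \tilde d=\sum_\ell\frac{m_\ell n_\ell^2}{r_\ell}.
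\end{equation}

However, the usual step-by-step analysis of SGD does not give (\ref{eq:source}). After the first step of a period the iterate depends on $V_\ell$, so averaging over $V_\ell$ no longer returns the gradient. \citet{chen} therefore rewrite each period as a subproblem in new variables and analyze an inner ZO solver on a smoothed version of it. Their argument takes five lemmas and is carried out for one layer.

This work avoids the inner analysis by evaluating every gradient of a period at the starting point of that period, which is independent of $V_\ell$. We make three contributions.
\begin{itemize}
\item We prove convergence in the original variables, for all layers at once and under the same assumptions. The argument uses the variance of an i.i.d.\ sum, one Taylor estimate, and the triangle and Cauchy--Schwarz inequalities. Appendix \ref{app:proof} contains all of it.
\item When the layers share a rank, as in the proof and the experiments of \citep{chen}, we obtain (\ref{eq:source}) with $\tilde d$ improved to $d$.
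\item For arbitrary ranks we obtain (\ref{eq:source}) with a constant that depends only on the ratio of the largest rank to the smallest. We also show that no absolute constant is possible in this generality.
\end{itemize}

\subsection{Related Work}

\textbf{Zeroth-order and subspace optimization.} The analysis of ZO-SGD by Gaussian smoothing is due to \citet{nesterov} and \citet{ghadimi}. The Taylor and Gaussian moment estimates used below are standard in that literature, and they also appear in \citep[Lemma B.2]{chen}. Other low-rank perturbations are studied by \citet{yu} and \citet{sun}. The latter state a $\sqrt{d/T}$ rate for a different estimator, whose moments they compute by averaging over all of its random factors. \citet{li} choose the law of the projection to minimize the mean squared error of the estimator, while LOZO+ \citep{lozoplus} selects subspaces greedily. \citet{he} analyze first-order methods with random projections, and \citet{jin} survey the general framework of subproblems and inner solvers. To our knowledge, the proof in \citep{chen} is the only earlier proof of (\ref{eq:source}) for LOZO itself.

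\textbf{Several steps as one inexact step.} Treating a block of updates as a single gradient step with an error is a classical device for incremental methods \citep{bertsekas}. It also underlies analyses of local SGD \citep{karimireddy} and random reshuffling \citep{mishchenko,nguyen}. We borrow this device, together with the reshuffling technique of bounding the drift by a fraction of itself. What we add is the choice of the comparison step for LOZO, for which the whole error is one scalar per iteration.

\section{Preliminaries}

This section fixes the notation and recalls the algorithm.

\subsection{Problem Setting}

The objective is $f(\bX)=\EE_\xi[F(\bX;\xi)]$, where $\bX=\{X_\ell\}_{\ell=1}^{\cL}$ and $X_\ell\in\mathbb{R}^{m_\ell\times n_\ell}$. Such collections carry the norm $\|\bX\|^2=\sum_\ell\|X_\ell\|_F^2$ and the associated inner product. Operations on bold symbols act layer by layer; for instance, $\bU\bV^T/\br=\{U_\ell V_\ell^T/r_\ell\}_\ell$. We write $f^*=\inf f$ and $\Delta_0=f(\bX^0)-f^*$. As the parameter choice in \citep{chen} also requires, we take $0<\Delta_0<\infty$.

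\subsection{Low-rank ZO-SGD (LOZO)}

Period $k$ consists of the steps $k\nu\le t<(k+1)\nu$ and uses one draw $\bV^{(k)}$, with $V_\ell^{(k)}\in\mathbb{R}^{n_\ell\times r_\ell}$. Step $t$ draws a sample $\xi^t$ and matrices $U_\ell^t\in\mathbb{R}^{m_\ell\times r_\ell}$ with i.i.d.\ standard normal entries. All the $\xi^t$, $\bU^t$ and $\bV^{(k)}$ are independent. With $\bZ^t=\bU^t(\bV^{(k)})^T$ and $\bW^t=\bZ^t/\br$, the update is
\begin{equation}\label{eq:lozo}
\bX^{t+1}=\bX^t-\alpha c^t\bW^t,\qquad
c^t=\frac{F(\bX^t+\epsilon\bZ^t;\xi^t)-F(\bX^t-\epsilon\bZ^t;\xi^t)}{2\epsilon},
\end{equation}
where $\alpha>0$ is the step size and $\epsilon>0$ is the perturbation scale.

\section{Analysis of LOZO with Frozen Gradients}

This section describes the decomposition behind the proof, states the convergence theorem, and compares it with (\ref{eq:source}).

\subsection{A Period of LOZO is a Perturbed Minibatch Step}

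\textbf{Frozen gradients.} Consider the first period. We split each finite difference into a directional derivative at $\bX^0$ and a scalar error:
\begin{equation}\label{eq:split}
a^t:=\ip{\nabla F(\bX^0;\xi^t)}{\bZ^t},\quad e^t:=c^t-a^t,\qquad
\bX^t-\bX^0=-\alpha\sum_{s<t}a^s\bW^s-\alpha\sum_{s<t}e^s\bW^s.
\end{equation}
The first sum does not involve the inner iterates. Its terms are i.i.d.\ given $\bV^{(0)}$, and each has unconditional mean exactly $\nabla f(\bX^0)$. It is thus an ordinary minibatch step.

\textbf{The errors are absorbed by the drift.} By smoothness, $e^t$ is controlled by $\epsilon$ and the drift $\|\bX^t-\bX^0\|$. For $\alpha$ of order $1/(Ld\nu)$, the second sum is then at most half of the largest drift in root mean square, up to an $\epsilon$ term. So the iterates move at most about twice as far as the minibatch step. Only the size of $e^t$ is needed, never its mean, and for this reason no smoothed objective appears.

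\subsection{Convergence Analysis}

We work under Assumptions 4.1 and 4.2 of \citep{chen}, restated here.

\begin{assumption}\label{ass:smooth}
Every $F(\cdot;\xi)$ is differentiable with $L$-Lipschitz gradient. At every $\bX$, we have $\EE[\nabla F(\bX;\xi)]=\nabla f(\bX)$ and $\EE\|\nabla F(\bX;\xi)-\nabla f(\bX)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{ass:V}
In every layer, $V_\ell^TV_\ell=n_\ell I$ and $\EE[V_\ell V_\ell^T]=r_\ell I$.
\end{assumption}

Let $\rmin$ and $\rmax$ be the smallest and largest of the $r_\ell$, and set
\[
\kappa:=\frac{\rmax}{\rmin},\qquad d_*:=\sum_\ell m_\ell n_\ell\,\frac{\rmax}{r_\ell},\qquad\text{so that}\quad d\le d_*\le\kappa d.
\]
Our main result is proved in Appendix \ref{app:proof}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:smooth} and \ref{ass:V} hold. For all $K,\nu\ge1$ and $T=K\nu$, there are $\alpha,\epsilon>0$ such that the iterates (\ref{eq:lozo}) satisfy
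\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(\bX^{k\nu})\|^2
\le 24\sqrt{\frac{\Delta_0Ld_*\sigma^2}{T}}+\frac{48\Delta_0L(d\nu+3d_*)}{T}.
\end{equation}
\end{theorem}

\textbf{Theorem \ref{thm:main} implies the original rate.} Assumption \ref{ass:V} forces $r_\ell\le n_\ell$, so $d\le\tilde d$. With a common rank we have $d_*=d$, and (\ref{eq:main}) gives (\ref{eq:source}) with constant $192$ and with $d$ in place of $\tilde d$. For unequal ranks, (\ref{eq:source}) holds with the same constant whenever $\rmax\le\min_\ell n_\ell$ and $\kappa\le\nu$, since then $d_*\le\tilde d$ and $d_*\le d\nu$. In all cases it holds with constant $192\kappa$.

\textbf{Difference between the two proofs.} Both proofs apply the descent inequality once per period and telescope. To get there, \citet{chen} establish an equivalence with a subspace method (their Appendix A.2), transfer the assumptions to the subproblem (Lemma B.1), and pass to its Gaussian smoothing and back (Lemmas B.3 and B.5). They also unroll a geometric recursion for the drift (Lemma B.4), and bound the inner gradients in terms of the initial one (Lemmas B.4 and B.5). Decomposition (\ref{eq:split}) replaces all of these steps. It also explains the better rate. Noise evaluated at $\bX^0$ is independent of $V_\ell$, so it costs the average factor $r_\ell$ instead of the worst-case factor $n_\ell$.

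\subsection{LOZO with Unequal Ranks}

The following proposition shows that $d_*$ cannot be removed from (\ref{eq:main}). It plays no part in the proof of Theorem \ref{thm:main}, and is proved in Appendix \ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let Assumption \ref{ass:V} hold and let $8\nu\le\min_\ell m_\ell$. Take $F(\bX;\xi)=\frac12\|\bX\|^2$, and let $\bX^0$ have unit norm and be supported on one layer of rank $\rmax$. Then $L=1$, $\sigma=0$, $\Delta_0=\frac12$, and for all $\alpha,\epsilon>0$,
\[
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(\bX^{k\nu})\|^2\ge\min\Big\{\frac12,\frac{d_*}{16T}\Big\}.
\]
\end{proposition}

\textbf{The constant in (\ref{eq:source}) must depend on the ranks.} Take two $n\times n$ layers of ranks $r$ and $1$, with $n\ge\max\{r,8\nu\}$. Then $d=2n^2$ and $d_*=(r+1)n^2$. For large $T$, the lower bound is $(r+1)/(16\nu)$ times the expression inside the $O(\cdot)$ in (\ref{eq:source}). For each fixed $\nu$ this ratio is unbounded in $r$. Hence the reduction to one layer in \citep{chen} does lose generality when the ranks differ.

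\textbf{Theorem \ref{thm:main} recovers every valid low-rank case.} Suppose that $\rmax\le\min_\ell\min\{m_\ell,n_\ell\}$, so that $d_*\le\tilde d$. Suppose also that, for the given sizes, ranks and $\nu$, the bound (\ref{eq:source}) holds with a constant $C\ge1$ for all objectives, starting points and $K$. Then $d_*\le8Cd\nu$. Indeed, this follows from Proposition \ref{prop:lower} with $T$ large if $8\nu\le\min_\ell m_\ell$, and from $d_*\le\rmax d<8\nu d$ otherwise. Therefore (\ref{eq:main}) yields (\ref{eq:source}) with constant $1200C$.

\section{Conclusion and Limitations}

Freezing the gradients at the start of each period reduces the analysis of LOZO to that of a minibatch step with a small error. This gives a short proof of the convergence theorem of \citet{chen}, a smaller noise term, and the correction needed for unequal ranks.

Like the original theorem, ours assumes that $V_\ell$ has orthogonal columns, which holds only approximately for the Gaussian factors used in practice, and it does not cover momentum. We do not claim that the term $d\nu/T$ is optimal.

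\begin{thebibliography}{99}

\bibitem[Malladi et~al.(2023)]{malladi}
S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D. Lee, D.~Chen, and S.~Arora. Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023.

\bibitem[Chen et~al.(2025)]{chen}
Y.~Chen, Y.~Zhang, L.~Cao, K.~Yuan, and Z.~Wen. Enhancing zeroth-order fine-tuning for language models with low-rank structures. In \emph{ICLR}, 2025. Numbering refers to arXiv:2410.07698, October 2024.

\bibitem[Nesterov and Spokoiny(2017)]{nesterov}
Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17(2):527--566, 2017.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Yu et~al.(2025)]{yu}
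Z.~Yu, P.~Zhou, S.~Wang, J.~Li, M.~Tian, and H.~Huang. Zeroth-order fine-tuning of LLMs in random subspaces. In \emph{ICCV}, 2025.

\bibitem[Sun et~al.(2025)]{sun}
Y.~Sun, T.~Huang, L.~Ding, L.~Shen, and D.~Tao. TeZO: Empowering the low-rankness on the temporal dimension in the zeroth-order optimization for fine-tuning LLMs. arXiv:2501.19057, 2025.

\bibitem[Li et~al.(2026)]{li}
Z.~Li, T.~Ren, Z.~Zhang, X.~Chen, and Y.~Peng. Optimal low-rank stochastic gradient estimation for LLM training. arXiv:2603.20632, 2026.

\bibitem[LOZO+(2026)]{lozoplus}
LOZO+: Provably efficient zeroth-order fine-tuning via greedy low-rank subspace selection. In \emph{ICML}, 2026. \url{https://icml.cc/virtual/2026/poster/64159}.

\bibitem[He et~al.(2024)]{he}
Y.~He, P.~Li, Y.~Hu, C.~Chen, and K.~Yuan. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289, 2024.

\bibitem[Jin et~al.(2026)]{jin}
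Y.~Jin, H.~Zhang, W.~Wu, J.~Zeng, Z.~Zhang, and K.~Yuan. A primer on matrix subspace optimization. arXiv:2611.39535, 2026.

\bibitem[Bertsekas and Tsitsiklis(2000)]{bertsekas}
D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM Journal on Optimization}, 10(3):627--642, 2000.

\bibitem[Karimireddy et~al.(2020)]{karimireddy}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}, 2020.

\bibitem[Mishchenko et~al.(2020)]{mishchenko}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. In \emph{NeurIPS}, 2020.

\bibitem[Nguyen et~al.(2021)]{nguyen}
L.~M. Nguyen, Q.~Tran-Dinh, D.~T. Phan, P.~H. Nguyen, and M.~van Dijk. A unified convergence analysis for shuffling-type gradient methods. \emph{Journal of Machine Learning Research}, 22, 2021.

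\end{thebibliography}

\appendix

\section{Convergence Analysis}\label{app:proof}

This section proves Theorem \ref{thm:main}. For a random scalar or vector $Y$, write $\rms{Y}=(\EE\|Y\|^2)^{1/2}$.

We first record the second moments of $\bZ=\bU\bV^T$ and $\bW=\bZ/\br$. For fixed $\bA$ and $\bV$, we have $\ip{\bA}{\bZ}=\ip{\bA\bV}{\bU}$ and $\|U_\ell V_\ell^T\|_F^2=n_\ell\|U_\ell\|_F^2$. Averaging over $\bU$ and using $n_\ell\le d$ gives
\begin{equation}\label{eq:U}
\begin{aligned}
\EE_{\bU}[\ip{\bA}{\bZ}\bW]&=\bA\bV\bV^T/\br, &\qquad \EE_{\bU}\ip{\bA}{\bZ}^2&=\|\bA\bV\|^2\le d\|\bA\|^2,\\
\EE_{\bU}\|\bZ\|^2&\le\rmax d, & \EE_{\bU}\|\bW\|^2&=d_*/\rmax\le d/\rmin.
\end{aligned}
\end{equation}
Averaging over $\bV$ as well, with $\EE\|A_\ell V_\ell\|_F^2=r_\ell\|A_\ell\|_F^2$, gives
\begin{equation}\label{eq:V}
\EE\ip{\bA}{\bZ}^2\le\rmax\|\bA\|^2,\qquad
\EE\ip{\bA}{\bW}^2\le\|\bA\|^2/\rmin,\qquad
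\EE\|\bA\bV\bV^T/\br\|^2\le d\|\bA\|^2.
\end{equation}
Higher moments reduce to these by a standard fact, which we always apply to $\bU$ with everything else fixed.

\begin{lemma}\label{lem:gauss}
If $Y_1,\dots,Y_p$ are jointly Gaussian centered vectors, then $\EE\prod_i\|Y_i\|^2\le(2p-1)!!\prod_i\EE\|Y_i\|^2$. The constant is $3$ for $p=2$ and $15$ for $p=3$.
\end{lemma}

\begin{proof}
Expanding the squared norms in coordinates reduces the claim to scalars. For scalars, combine H\"older's inequality with $\EE Y_i^{2p}=(2p-1)!!\,(\EE Y_i^2)^p$.
\end{proof}

The next lemma gives the decrease of $f$ over one period.

\begin{lemma}\label{lem:period}
Let Assumptions \ref{ass:smooth} and \ref{ass:V} hold, let $16\alpha L(d\nu+3d_*)\le1$, and put $\eta=\epsilon\rmax\sqrt{d/\rmin}$. For every fixed $\bX^0$,
\[
\EE f(\bX^\nu)-f(\bX^0)\le-\frac{\alpha\nu}{2}\|\nabla f(\bX^0)\|^2+24L\alpha^2\nu d_*\sigma^2+8L\eta^2.
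\]
\end{lemma}

\begin{proof}
We use decomposition (\ref{eq:split}), and write $\bV=\bV^{(0)}$, $\bG=\nabla f(\bX^0)$ and $D_t=\rms{\bX^t-\bX^0}$.

\emph{The minibatch step.} Given $\bV$, the vectors $a^s\bW^s$, $s<\nu$, are i.i.d.\ with mean $\bG\bV\bV^T/\br$. In particular, $\EE[a^s\bW^s]=\bG$. Since $\nabla F(\bX^0;\xi^s)$ is independent of $(\bU^s,\bV)$, Lemma \ref{lem:gauss}, (\ref{eq:U}) and (\ref{eq:V}) give
\[
\EE\|a^s\bW^s\|^2\le3(d_*/\rmax)\,\EE(a^s)^2\le3d_*(\|\bG\|^2+\sigma^2).
\]
Add the squared conditional mean and the conditional variance of the sum, and average over $\bV$ using (\ref{eq:V}). For all $t\le\nu$ this yields
\begin{equation}\label{eq:R}
\EE\Big\|\alpha\sum_{s<t}a^s\bW^s\Big\|^2\le
R^2:=\alpha^2\nu^2d\|\bG\|^2+3\alpha^2\nu d_*(\|\bG\|^2+\sigma^2).
\end{equation}

\emph{The errors.} By smoothness, $|c^t-\ip{\nabla F(\bX^t;\xi^t)}{\bZ^t}|\le\frac{L\epsilon}{2}\|\bZ^t\|^2$. Hence
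\[
|e^t|\le|\ip{\bA^t}{\bZ^t}|+\tfrac{L\epsilon}{2}\|\bZ^t\|^2,
\qquad \bA^t:=\nabla F(\bX^t;\xi^t)-\nabla F(\bX^0;\xi^t).
\]
Here $\rms{\bA^t}\le LD_t$, and $\bU^t$ is independent of $(\bA^t,\bV)$. So (\ref{eq:U}) and Lemma \ref{lem:gauss} give
\begin{align}
\rms{e^t}&\le L\sqrt d\,D_t+\tfrac{\sqrt3}{2}L\epsilon\rmax d\le L\sqrt{\rmin d}\,(D_t+\eta),\label{eq:e}\\
\rms{e^t\bW^t}&\le\sqrt{d/\rmin}\,\Big(L\sqrt{3d}\,D_t+\tfrac{\sqrt{15}}{2}L\epsilon\rmax d\Big)\le2Ld\,(D_t+\eta).\label{eq:eW}
\end{align}
By (\ref{eq:R}), (\ref{eq:eW}) and the triangle inequality in (\ref{eq:split}), we have $D_t\le R+2\alpha Ld\sum_{s<t}(D_s+\eta)$. Thus $D:=\max_{t\le\nu}D_t$ is finite, and $2\alpha Ld\nu\le\frac12$ gives $D\le R+\frac12(D+\eta)$. That is,
\begin{equation}\label{eq:D}
D+\eta\le2(R+\eta).
\end{equation}

\emph{Descent.} Since $f$ is $L$-smooth and $\EE[a^t\bW^t]=\bG$,
\begin{align*}
\EE f(\bX^\nu)-f(\bX^0)
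&\le-\alpha\nu\|\bG\|^2-\alpha\sum_{t<\nu}\EE\big[e^t\ip{\bG}{\bW^t}\big]+\tfrac L2D^2\\
&\le-\alpha\nu\|\bG\|^2+L\alpha\nu\sqrt d\,\|\bG\|\,(D+\eta)+\tfrac L2D^2\\
&\le-\alpha\nu\|\bG\|^2+4L(R+\eta)^2.
\end{align*}
The second line is Cauchy--Schwarz with (\ref{eq:e}) and (\ref{eq:V}). The third uses $\alpha\nu\sqrt d\,\|\bG\|\le R$ and (\ref{eq:D}). Finally, $4L(R+\eta)^2\le8LR^2+8L\eta^2$, and the condition on $\alpha$ gives $8LR^2\le\frac{\alpha\nu}{2}\|\bG\|^2+24L\alpha^2\nu d_*\sigma^2$.
\end{proof}

Summing over the periods gives the theorem, which we restate with explicit parameters.

\begin{theorem}[Theorem \ref{thm:main}]
Let Assumptions \ref{ass:smooth} and \ref{ass:V} hold and let $T=K\nu$. If $16\alpha L(d\nu+3d_*)\le1$, then for every $\epsilon>0$,
\begin{equation}\label{eq:explicit}
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(\bX^{k\nu})\|^2
\le\frac{2\Delta_0}{\alpha T}+48L\alpha d_*\sigma^2+\frac{16L\kappa\rmax d\,\epsilon^2}{\alpha\nu}.
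\end{equation}
In particular, (\ref{eq:main}) holds for
\[
\epsilon^2\le\frac{\Delta_0}{16KL\kappa\rmax d},\qquad
\alpha=\Big(16L(d\nu+3d_*)+4\sqrt{TLd_*\sigma^2/\Delta_0}\Big)^{-1}.
\]
\end{theorem}

\begin{proof}
The draws of period $k$ are independent of $\bX^{k\nu}$, so Lemma \ref{lem:period} applies to that period conditionally on $\bX^{k\nu}$. Take expectations, sum over $k<K$, use $f\ge f^*$, and divide by $\alpha T/2$. Since $\eta^2=\kappa\rmax d\,\epsilon^2$, this gives (\ref{eq:explicit}). For the stated $\epsilon$, its right side is at most $3\Delta_0/(\alpha T)+48L\alpha d_*\sigma^2$. Substituting $\alpha$ gives (\ref{eq:main}).
\end{proof}

\begin{remark}
For one $m\times n$ layer of rank $r$, the explicit form of the original theorem \citep[Theorem B.6]{chen} assumes $\alpha\le1/(144Lmn\nu)$ and gives the bound
\[
\frac{8\Delta_0}{\alpha T}+\frac{56L\alpha mn^2\sigma^2}{r}+\frac{16Lmnr\epsilon^2}{\alpha\nu}.
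\]
In this case $\kappa=1$ and $d_*=d=mn$. Since $16(\nu+3)\le144\nu$ and $r\le n$, inequality (\ref{eq:explicit}) covers all such step sizes and implies this bound term by term.
\end{remark}

\section{Lower Bound for Unequal Ranks}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\bX^0$ be supported on layer $1$, so $r_1=\rmax$. Put $S=\sum_\ell m_\ell n_\ell/r_\ell=d_*/\rmax$ and $\rho=\max_\ell n_\ell/r_\ell$. The hypothesis on $\nu$ gives $S\ge8\nu\rho$. With $\bV$ denoting the draw in use at step $t$, define
\[
u_t=\EE\|\bX^t\|^2,\qquad p_{t,\ell}=\EE\|X_\ell^tV_\ell\|_F^2/r_\ell,\qquad p_t=\sum_\ell p_{t,\ell},\qquad v_t=\EE\|c^t\bW^t\|^2.
\]
For this objective, $\nabla f(\bX)=\bX$ and $c^t=\ip{\bX^t}{\bZ^t}$ exactly. Expanding squares and using the first identity in (\ref{eq:U}) gives
\begin{equation}\label{eq:energy}
u_{t+1}=u_t-2\alpha p_t+\alpha^2v_t,\qquad
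\EE\|X_1^{t+1}\|_F^2\ge\EE\|X_1^t\|_F^2-2\alpha p_{t,1}.
\end{equation}
Likewise, if $t$ and $t+1$ lie in the same period, then
\[
p_{t+1,\ell}=\Big(1-\frac{2\alpha n_\ell}{r_\ell}\Big)p_{t,\ell}+\frac{\alpha^2n_\ell}{r_\ell}\,\EE\|c^tW_\ell^t\|_F^2,
\]
so $p_{t+1}\le p_t+\rho\alpha^2v_t$. At the start of a period $\bV$ is fresh, so $p_{k\nu}=u_{k\nu}$.

For independent standard normal variables $g_i$ and weights $w_i\ge0$,
\[
\EE\Big[\Big(\sum_ib_ig_i\Big)^2\sum_iw_ig_i^2\Big]=\sum_ib_i^2\sum_iw_i+2\sum_ib_i^2w_i\ge\sum_ib_i^2\sum_iw_i.
\]
Applied to the entries of $\bU^t$, this gives $v_t\ge S\sum_\ell r_\ell p_{t,\ell}\ge\max\{Sp_t,\,d_*p_{t,1}\}$.

If $u_{k\nu}\ge\frac12$ for all $k<K$, the claim holds. Otherwise choose $J<K$ with $u_{J\nu}<\frac12$. Then $\alpha S<2$, since $\alpha S\ge2$ would make $u_t$ nondecreasing by (\ref{eq:energy}). Hence $\alpha\nu\rho\le\frac14$. Let $Q=\alpha^2\sum_{t<J\nu}v_t$. Summing the second relation in (\ref{eq:energy}) gives $2\alpha\sum_{t<J\nu}p_{t,1}\ge\frac12$, so $Q\ge\alpha d_*/4$. Summing the first relation, and using the bound on $p_t$ within each period, gives
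\[
Q\le2\alpha\sum_{t<J\nu}p_t\le2\alpha\nu\Big(\sum_{k<J}u_{k\nu}+\rho Q\Big)\le2\alpha\nu\sum_{k<K}u_{k\nu}+\frac Q2.
\]
Therefore $\nu\sum_{k<K}u_{k\nu}\ge Q/(4\alpha)\ge d_*/16$. Dividing by $T=K\nu$ proves the claim.
\end{proof}

\end{document}
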